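# Evading Crowds of Lazy Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *lazy* obstacle is one about which a planner assumes only that it stands still with probability at least $p$ at each step. We ask what this assumption guarantees against $k$ obstacles that start at distance $n$ or more from a robot on the unbounded eight-connected grid. It is shown that for $p\le 1/4$ and fixed $k\ge2$, the optimal worst-case probability of collision decays exponentially in $n$ at rate $p^{\lfloor\log_2k\rfloor}$, up to factors polynomial in $k$ and independent of $p$. As $p\to0$, the order of the rate therefore changes only when the crowd reaches a power of two. The guarantee is achieved by an explicit controller using $O(k\log k)$ operations per step. Two consequences are drawn. For small $p$, the largest crowd that can be escaped has size $n^{1/(\log_2(1/p)+O(1))}$. Also, $\Omega(n^{1/6})$ cops are needed to catch a robber of speed 2 on the $n\times n$ grid, improving the bound $\Omega(n^{0.03})$.

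## 1 Introduction

A robot that moves among people must plan without a reliable model of their motion. A planner that guards against every possible motion may find no safe plan at all, and even probabilistic planners are known to freeze in crowds [Trautman and Krause, 2010]. It is therefore useful to know how much safety follows from a very weak assumption.

One such assumption was proposed by [Bagnell *et al.*, 2001] as an alternative to the mini-max criterion of [Heger, 1994]. Their obstacle stays in its cell with probability at least $1/4$ and is otherwise adversarial. This gives a convex uncertainty set, so robust dynamic programming applies (see also [Iyengar, 2005; Nilim and El Ghaoui, 2005]). Their motivation is crowded environments, but they plan around a single obstacle. With $k$ obstacles the state space grows exponentially, and it is not evident that the robust value remains better than the mini-max one.

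A lazy obstacle is on average slightly slower than the robot, and slower pursuers have been much studied. A faster evader can avoid any finite number of them [Chernous'ko, 1976; Abrahamsen *et al.*, 2020]. The latter construction adds pursuers one at a time and shrinks the safety distance with each. On the $n\times n$ grid, [Nisse and Suchan, 2008] showed that $\Omega(\sqrt{\log n})$ cops are needed against a robber of speed 2, and [Balister *et al.*, 2017] obtained $\exp(\Omega(\log n/\log\log n))$ for a large constant speed. The closest work to ours is [Gillott, 2025], which places the number for speed 2 between $\Omega(n^{0.03})$ and $O(n^{0.999})$.

These bounds are far apart, and they do not describe the dependence on the speed advantage. We determine that dependence when the advantage is small: each doubling of the crowd multiplies the achievable safety distance by $\Theta(p)$. From [Balister *et al.*, 2017] we take the idea of allowing fewer than $2^i$ pursuers near the evader at the $i$th scale. Recursive formations of pursuers appear in [Gillott, 2025]. The main new ingredient is a controller that needs only one evasive maneuver at each scale for each instruction from the scale above. This allows consecutive scales to differ by the optimal factor $O(1/p)$.

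## 2 Crowd Uncertainty Sets

Distances are in the maximum norm, and "within $r$" means at distance less than $r$. The robot starts at the origin of $\mathbb Z^2$. At each step it announces a move of length at most 1. A *disturber*, who sees the history and this move, then picks from an uncertainty set a joint distribution for the moves of $k$ obstacles, each also of length at most 1. Obstacles may share cells with each other. A *collision* occurs when one shares a cell with the robot. We study

$$\mathrm{Risk}(k,n)=\sup_{\text{placement}}\ \inf_{\text{policy}}\ \sup_{\text{disturber}}\ \Pr(\text{a collision ever occurs}),\tag{1}$$

where the placement puts every obstacle at distance at least $n$ from the origin. The robot can simply run from one obstacle, so we take $k\ge2$.

### 2.1 Unrestricted Sets

Say that the robot is in a *$D$-sandwich* if it has announced its next cell and there are two obstacles such that:

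- they share a row, at most one row away from the announced cell;
- one is strictly to the left of the robot's present column and one is strictly to the right, each at most $D$ columns away.

**Proposition 1** *From a $D$-sandwich, two obstacles that move freely for $D$ steps force a collision. In particular, $\mathrm{Risk}(k,n)=1$ if all distributions are allowed.*

*Proof:* At each step both obstacles move to the announced row and one column toward the announced column. The robot cannot pass either without a collision, and until a collision their separation falls by 2 per step. For the second claim, start two obstacles at $(\pm n,0)$. ■

### 2.2 Lazy Sets

**Definition 1** *For $0<p<1$, the* lazy set *consists of all joint distributions under which each obstacle stays still with probability at least $p$. The* independent lazy set *is the subset in which each obstacle is frozen by its own independent coin of bias $p$, after which the disturber moves the unfrozen obstacles as it likes.*

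The first set imposes the linear constraint of [Bagnell *et al.*, 2001] on each obstacle. We prove upper bounds on the risk for the first set and lower bounds for the second, so every result holds for both.

**Theorem 1** *Let $k\ge2$, $J=\lfloor\log_2k\rfloor$ and $L=30\lceil2/p\rceil\le90/p$.*

*(a) For all $p$ and $n$, a policy using $O(k\log k)$ arithmetic operations per step guarantees*

$$\mathrm{Risk}(k,n)\le150\,kn\,p^{-2}\exp\!\Big(-\frac{n}{2L^J}\Big).$$

*(b) If $p\le1/4$, then*

$$\frac12\Big(\frac p{90}\Big)^J\le\liminf_{n\to\infty}\frac{-\ln \mathrm{Risk}(k,n)}n\le\limsup_{n\to\infty}\frac{-\ln \mathrm{Risk}(k,n)}n\le32\Big(\frac p{1-p}\Big)^J .$$

The two ends of (b) differ by a factor of at most $64k^7$. As $p\to0$, the rate is thus $\Theta(p)$ for two or three obstacles, $\Theta(p^2)$ for four to seven, and $\Theta(p^3)$ for eight to fifteen. We prove the theorem in Section 4, after treating a deterministic version of the game.

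## 3 Solving the Slow-Obstacle Game

In this section the obstacles are points of $\mathbb R^2$. They are never frozen, but obey a speed limit.

### 3.1 The Disturber

Let $0<\lambda\le1/2$, $v=1/(1+\lambda)$ and $d_j=4n\lambda^j$. Let $a_j$ be the vertical unit vector for even $j$ and the horizontal one for odd $j$.

**Lemma 1** *Start $2^I$ points at the positions $\sum_{j<I}\pm d_ja_j$, where $I\ge0$. Moving at speed at most $v$, they can ensure that at some integer time $t_1\le12n+1$ the robot is at distance at most 1 from the segment $c+[-d_I,d_I]\,a_I$, where $c$ is one of the points.*

*Proof:* Interpolate each announced move linearly in time. At the start of stage $j$ we have a translate of the formation $\{\sum_{j\le i<I}\pm d_ia_i\}$, with center $c$, and the robot lies on $c+[-d_j,d_j]a_j$. This holds initially for $j=0$.

The formation has two halves, centered at $c\pm d_ja_j$. Translate each half rigidly. Along $a_j$ it moves toward the other half at speed $v$, and along $a_{j+1}$ it moves at $v$ times the robot's velocity. After time at most $d_j/v$, one center has the same $a_j$-coordinate as the robot. In the other coordinate they then differ by at most $(1-v)d_j/v=d_{j+1}$. Begin stage $j+1$ with that half, and stop the other.

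The stages take total time at most $\sum_j d_j/v\le12n$. Stop the last point and wait for the next integer time. ■

### 3.2 The Controller

An *order* is one of the four diagonal moves $(\pm1,\pm1)$. Its *components* are the two axis unit vectors that sum to it. A *phase* is an interval of times to which a single order is assigned.

**Theorem 2** *Let $Q,J\ge1$ and $w\ge2$ be integers, and put $\rho_i=(30Q)^iw$. Suppose that:*

- *there are fewer than $2^J$ obstacles;*
- *for each $i<J$, fewer than $2^i$ of them start within $\rho_{i+1}$ of the robot;*
- *each moves at most 1 per step, and at most $1-1/Q$ per step once it has been within $\rho_J$ of the robot.*

*Let time be divided into phases in any way, revealed online. Then Algorithm 1 keeps every obstacle at distance at least $w$ forever, and in each phase it departs from the order on at most $\rho_J/2$ steps.*

The algorithm has levels $J,J-1,\dots,0$, each with its own phases and orders. Those of level $J$ are the given ones. At each time the levels decide from the top down, and the robot executes the order of level 0.

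For a level $i<J$, write $\rho=\rho_i$, $m=2^i$ and $T=7Q\rho$, and call the phases of level $i+1$ *epochs*. Let $S_t$ be the set of obstacles that have been within $\rho_{i+1}$ of the robot during the current epoch, up to and including time $t$.

If the robot is at $z$ and an obstacle is at $c$, the robot's *lead* along an axis unit vector $d$ is $\langle d,z-c\rangle$. We say that $d$ *sheds* a set of obstacles *with margin* $\mu$ if this lead is at least $\mu$ for all but at most $m-1$ of its members.

**Algorithm 1** *Halving Controller, level $i$*

*In each epoch, with order $\sigma$ and components $u_1,u_2$:*

1. *Finish any sidestep begun in an earlier epoch.*
2. *(Approach) Order $\sigma$ for as long as $-u_1$ or $-u_2$ sheds $S_t$ with margin $3\rho$.*
3. *(Sidestep) When neither does, choose an axis unit vector $d$ that sheds, with margin $2\rho$, the obstacles now within $2T+\rho$. Let $u$ be the component of $\sigma$ perpendicular to $d$. Order $d+u$ for $T$ steps.*
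4. *(Cruise) Order $\sigma$.*

*A new epoch restarts the list, so it ends an approach or a cruise but never interrupts a sidestep. Each nonempty approach, sidestep and cruise is a phase of level $i$.*

During an approach the robot keeps a line of retreat open. When it is about to lose that line, it retreats along one axis while its speed advantage accumulates along the other. We will see that the vector $d$ always exists. Until then, let $d$ be arbitrary if there is none.

*Proof of Theorem 2:* We show that every phase of level $i$ has two properties.

- $(A_i)$ The robot departs from the phase's order on at most $\rho_i/2$ of its steps.
- $(B_i)$ Fewer than $2^i$ distinct obstacles come within $\rho_i$ during the phase.

The theorem is $(A_J)$ together with $(B_0)$.

Property $(A_0)$ is trivial. An epoch of level $i$ meets at most two sidesteps, one approach and one cruise. Given $(A_i)$, it therefore contains at most $2T+\rho\le15Q\rho=\rho_{i+1}/2$ departures from $\sigma$. This proves $(A_i)$ for all $i$, whatever the obstacles do.

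Each departure costs at most 2 along a component of the order. Hence:

$(*)$ *Over any $s$ consecutive steps of a phase of level $i$, the lead along either component of its order falls by at most $\rho_i$. If the obstacle has already been within $\rho_J$, the lead rises by at least $s/Q-\rho_i$.*

We prove $(B_i)$ downward from $(B_J)$, which holds by assumption. Suppose $(B_{i+1})$. Then for each epoch, the set $S$ of obstacles that come within $\rho_{i+1}$ during it has at most $2m-1$ members.

*The effect of a sidestep.* Suppose a sidestep begins at time $s$, in an epoch with set $S$. Since $-u$ does not shed $S_s$ with margin $3\rho$, there are $m$ members of $S_s$ over which the lead along $u$ exceeds $-3\rho$. By $(*)$, at time $s+T$ these leads exceed $-3\rho+7\rho-\rho=3\rho$. If a cruise follows, they stay above $2\rho$ throughout it and just after its last step. At most $m-1$ other obstacles belong to $S$, so at all these times

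$$u\text{ sheds }S\text{ with margin }2\rho.\tag{2}$$

*The vector $d$ exists.* No sidestep begins at time 0, because $|S_0|<m$. Suppose one begins at $s\ge1$, and let $N$ be the set of obstacles then within $2T+\rho$. Distances and leads change by at most 2 per step, and $4T+\rho\le\rho_{i+1}$. There are three cases.

- Time $s-1$ lies in an approach. Then $N\subseteq S_{s-1}$, and some direction shed $S_{s-1}$ with margin $3\rho$. It now sheds $N$ with margin $3\rho-2\ge2\rho$.
- Time $s-1$ lies in a cruise. Then $N\subseteq S_{s-1}$, and (2) for the epoch of that cruise supplies $d$.
- Time $s-1$ lies in a sidestep, which began at $s-T$. Then $N\subseteq S_{s-T}$, and (2) for the epoch containing $s-T$ supplies $d$.

*Property $(B_i)$.* Consider first an approach whose last time is $t$. For some component $u$ of $\sigma$, the vector $-u$ sheds $S_t$ with margin $3\rho$. An obstacle that came within $\rho$ during the approach belongs to $S_t$. By $(*)$, the lead over it along $u$ at time $t$ exceeds $-2\rho$, so the lead along $-u$ is below $3\rho$. There are at most $m-1$ such obstacles.

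During a sidestep, only members of $N$ can come within $\rho$. For all but $m-1$ of them, the lead along $d$ starts at $2\rho$ or more, and by $(*)$ it stays at least $\rho$.

During a cruise, only members of $S$ come within $\rho$, and by (2) at most $m-1$ of them do. ■

The two strategies match up to a constant factor per doubling.

**Corollary 1** *Let $k\ge2$ obstacles of speed $1-q$ start at distance at least $n$, and let $J=\lfloor\log_2k\rfloor$. The robot can keep them all at distance at least $\frac12(q/60)^Jn-2$ forever. If $q\le1/3$, there is a placement from which one of them can get to distance at most $4\,(q/(1-q))^Jn+1$.*

*Proof:* Assign to each obstacle an axis unit vector along which the robot's lead is at least $n$. On each axis choose the sign assigned more often, and let $\sigma$ be the resulting order. At least half of the obstacles trail by $n$ or more along a component of $\sigma$. Ignore them. Fewer than $2^J$ remain.

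Apply Theorem 2 to the remaining obstacles, with a single phase of order $\sigma$, $Q=\lceil1/q\rceil\le2/q$ and $w=\lfloor n/(2(30Q)^J)\rfloor$. If $w<2$ there is nothing to prove. Otherwise the hypotheses hold because $\rho_J\le n/2$, and by $(*)$ the ignored obstacles stay at distance at least $n/2$.

For the second claim use Lemma 1 with $\lambda=q/(1-q)$ and $I=J$. Its points start at distance at least $d_0-d_2-d_4-\dots\ge8n/3$. ■

## 4 Applications

### 4.1 Collision Risk

*Proof of Theorem 1(a):* Put $Q=\lceil2/p\rceil$ and $w=\lfloor n/(2L^J)\rfloor$. The bound is trivial unless $w\ge2$. Choose $\sigma$ and ignore at least half of the obstacles, as in Corollary 1. Even at speed 1 these can never reach the robot.

Give each remaining obstacle a *shadow*. The shadow coincides with the obstacle up to the first time $\tau$ at which it is within $\rho_J$ of the robot. Afterwards it moves straight toward the obstacle's new position, by $1-1/Q$ or until it gets there. Run Algorithm 1 against the shadows, with a single phase of order $\sigma$. Each level needs $O(k)$ operations per step.

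Fix an obstacle and condition on the history up to $\tau<\infty$. Let $\varepsilon_t$ be its distance from its shadow, and let $\xi_t$ indicate that it moves at step $t$. Then $\varepsilon_\tau=0$, and we have the queueing recursion of [Lindley, 1952]:

$$\varepsilon_{t+1}\le\max(0,\ \varepsilon_t+\xi_t-1+1/Q).$$

Given the past, $\exp(\xi_t-1+1/Q)$ has mean at most $e^{p/2}\big(1-p(1-e^{-1})\big)\le e^{-p/8}$. If $\varepsilon_{\tau+s}\ge a>0$, then for some $r\ge1$ the last $r$ increments sum to at least $a$. Markov's inequality gives

$$\Pr(\varepsilon_{\tau+s}\ge a)\le e^{-a}\sum_{r\ge1}e^{-pr/8}\le\frac8p\,e^{-a}.$$

By Theorem 2 and $(*)$, the shadow at time $\tau+s$ is at distance at least $a_s=\max(w,\ s/Q-2\rho_J)$ from the robot. A collision at that time requires $\varepsilon_{\tau+s}\ge a_s$. Moreover,

$$\sum_{s\ge1}e^{-a_s}\le Q(2\rho_J+w+1)\,e^{-w}\le\frac{6n}p\,e^{-w}.$$

Summing over the obstacles bounds the risk by $48\,kn\,p^{-2}e^{-w}$, which implies the claim. ■

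For the lower bounds, lazy obstacles imitate the points of Lemma 1. An obstacle *tracks* a sequence of cells $b_t$ if it starts at $b_0$ and, whenever it is unfrozen at step $t\to t+1$, moves toward $b_{t+1}$ in each coordinate.

**Lemma 2** *If for every $s<t$ a tracking obstacle has at least $\|b_t-b_s\|$ unfrozen steps between times $s$ and $t$, then it is at $b_t$ at time $t$.*

*Proof:* Suppose that in some coordinate it is below its target at time $t$. Let $s$ be the last earlier time at which it was not below. Since then it has moved up at every unfrozen step, so it has gained at least as much as the target. This is a contradiction, and the other side is symmetric. ■

*Proof of Theorem 1(b):* The first inequality follows from (a). For the last, fix $\lambda$ with $p/(1-p)<\lambda\le1/2$. Then $2/3\le v<1-p$ and $1-p\ge e^{-\lambda}$. It suffices to prove

$$\mathrm{Risk}(k,n)\ge\exp\big(-32\lambda^Jn-O(\log n)\big).$$

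If $J=1$, Proposition 1 gives risk at least $(1-p)^{2n}\ge e^{-2\lambda n}$. So let $J\ge2$ and $I=J-2$.

Take $\ell=\lceil A\ln n\rceil$, with $A$ large in terms of $p$ and $\lambda$. Let $\mathcal E$ be the event that, in every interval of $s$ steps before time $21n$:

- each obstacle is unfrozen at least $vs-\ell$ times;
- each two obstacles are simultaneously unfrozen at least $s/2-\ell$ times.

Since $v<1-p$ and $1/2<(1-p)^2$, Chernoff bounds and a union bound give $\Pr(\mathcal E)\ge1/2$ for large $n$. We show that on $\mathcal E$ the disturber reaches a sandwich.

Put $g=\lceil d_I\rceil+6\ell$ and $h=\lceil2\lambda g\rceil+8\ell$. To each moving point $c$ of Lemma 1, assign four obstacles that track the cells $\lfloor c\rfloor\pm ga_I\pm ha_{I+1}$. This uses $2^J\le k$ obstacles. Their initial distance is at least $g$ if $I=0$, and at least $d_0-2(d_2+d_4+\cdots)-O(\ell)$ otherwise. Both exceed $n$ for large $n$.

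At time $t_1$, keep the point $c$ given by Lemma 1 at rest and wait $3\ell$ steps. From any time $s<t_1$ to the end of the wait, its cells move by at most $v(t_1-s)+1$. On $\mathcal E$, each obstacle has at least $v(t_1-s+3\ell)-\ell\ge v(t_1-s)+1$ unfrozen steps in that period. By Lemma 2, the four obstacles now stand exactly on their cells.

Exchanging the axes if necessary, call $a_I$ vertical. The obstacles form two pairs, on rows $2g$ apart. The robot is strictly between these rows, and at most $3\ell+2$ columns from $\lfloor c\rfloor$.

Until the announced cell is at most one row from a pair, proceed as follows. Every unfrozen obstacle copies the robot's horizontal move, and a pair moves one row inward whenever both its members are unfrozen. The robot remains strictly between the rows. On $\mathcal E$ they close by at least $s-2\ell$ in $s$ steps, so this stage ends after at most $2g+2\ell$ steps, before time $21n$.

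During the stage each obstacle is frozen at most $(1-v)(2g+2\ell)+\ell\le2\lambda g+2\ell$ times. Its horizontal offset from the robot therefore differs from its nominal value $\pm h$ by at most $2\lambda g+5\ell+2<h$. The stage thus ends in a $2h$-sandwich.

A sandwich is recognized before the coins for that step are tossed. Given that one is reached, its two obstacles are therefore unfrozen for the next $2h$ steps with probability $(1-p)^{4h}\ge e^{-4\lambda h}$. By Proposition 1 the risk is at least $\frac12e^{-4\lambda h}$, and $h=8\lambda^{J-1}n+O(\log n)$. ■

### 4.2 Large Crowds

We now let the crowd grow with $n$.

**Corollary 2** *Fix $p\le1/4$ and let $n\to\infty$. If $k\le n^\alpha$ for a fixed $\alpha<1/\log_2L$, then $\mathrm{Risk}(k,n)\to0$. If $k\ge n^\beta$ for a fixed $\beta>1/\log_2\frac{1-p}p$, then $\mathrm{Risk}(k,n)\to1$.*

*Proof:* The first claim follows from Theorem 1(a), since $L^J\le n^{\alpha\log_2L}$.

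For the second, choose $\lambda\in(p/(1-p),1/2]$ with $\beta>1/\log_2(1/\lambda)$. Apply Lemma 1 with the least $I$ for which $d_I\le1$. At time $t_1$ the robot is in the $5\times5$ block centered at $\lfloor c\rfloor$, for one of the points $c$. Let $M=\lceil A\ln n\rceil$ obstacles track each cell of each such moving block. For large $n$ this uses $25\cdot2^IM\le n^\beta$ obstacles, all starting at distance at least $n$.

Fix a time $t$ and an obstacle. Consider the event that, for every $s<t$, it has at least $v(t-s)$ unfrozen steps between $s$ and $t$. Read backward from $t$, this says that a random walk with positive drift stays nonnegative. Its probability is therefore at least some $\pi>0$ depending only on $p$ and $\lambda$.

A tracked cell moves by at most $\lceil v(t-s)\rceil$ between $s$ and $t$, and the number of unfrozen steps is an integer. So on this event Lemma 2 places the obstacle on its cell, whatever the robot has done. The events are independent across obstacles. Hence every tracked cell is occupied at every time up to $12n+1$, except with probability $O(n2^I)(1-\pi)^M$. For large $A$ this tends to 0. ■

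Both thresholds have the form $1/(\log_2(1/p)+O(1))$, so their ratio tends to 1 as $p\to0$. At the value $p=1/4$ used by [Bagnell *et al.*, 2001] they do not match. There, with probability tending to one, the robot escapes any $n^{1/8}$ obstacles, while $n^{0.64}$ suitably placed obstacles hit it. For comparison, a solid ring at distance $n$ takes $8n$ obstacles.

### 4.3 The Fast Robber

In the game of [Nisse and Suchan, 2008], cops and then a robber choose cells of the four-connected $n\times n$ grid. In each round every cop takes at most one step, and the robber then takes at most two without passing through a cop. Let $f_2(n)$ be the least number of cops that can force a capture.

**Corollary 3** $f_2(n)=\Omega(n^{1/\log_260})$*, and in particular $f_2(n)=\Omega(n^{1/6})$.*

*Proof:* Map $(x,y)$ to $(\frac{x+y}2,\frac{x-y}2)$. Grid distance becomes twice the maximum norm, cops have speed $1/2$, and two steps along a grid axis become an order. Take $Q=w=2$, so that $\rho_J=2\cdot60^J$. We show that the robber evades fewer than $2^J$ cops when $n\ge20\rho_J$.

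At most $25\rho^2$ cells are within $\rho$ of a given cop, for $\rho\ge1$. The starting condition of Theorem 2 therefore fails on at most $\sum_{i<J}25\cdot2^{J-i}\rho_{i+1}^2\le51\rho_J^2$ cells. At least $100\rho_J^2$ cells lie $5\rho_J$ or more grid steps from the boundary. The robber starts on one of these where the condition holds.

Use phases of $\rho_J$ steps, with each order pointing toward the starting cell in both transformed coordinates. By Theorem 2, the net progress in a phase along each component lies in $[0,\rho_J]$. The robber thus stays at transformed distance at most $2\rho_J$ from the start, and remains on the board.

At the start of every round, each cop is at least four grid steps away. The robber and any one cop take at most three steps between them in a round, so no capture occurs. ■

## 5 Conclusions and Further Work

Under the mini-max criterion, two obstacles already make a collision certain. Any positive laziness makes it exponentially unlikely against a fixed crowd, and for small $p$ the rate loses one factor of order $p$ each time the crowd doubles. A rate of this order can be achieved without dynamic programming over the joint state space.

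We have not determined the constant lost per doubling, nor shown that the limit in Theorem 1(b) exists. The exact crowd exponent at $p=1/4$ also remains to be found. The controller relies on moving at full speed along two axes at once, so it would be interesting to know what replaces the powers of two under Euclidean speed limits, in higher dimensions, or among walls.
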